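# Isoperimetric Graph Partitioning with a Random Seed Finds Balanced Separators in Bounded-Degree Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isoperimetric algorithm of Grady and Schwartz fixes a seed vertex, solves one linear system in the graph Laplacian and thresholds the solution. It was proposed as a cheap substitute for spectral partitioning, but without the guarantees of the spectral method. We prove such guarantees for a uniformly random seed. Consider a connected planar graph with $n$ vertices, at most $D$ neighbours per vertex and arbitrary weights in $(0,1]$, for instance the 4-adjacency graph of an image. With probability at least $1-\eta$, some threshold leaves $\Omega(n)$ vertices on each side and cuts weight $O(\sqrt n)$. The constants are very large, but depend only on $D$ and $\eta$. The Fiedler vector fails to have this property even on trees of degree three. The proof rests on a new fact about such networks: their effective resistance metric cannot be additively close to a star metric on many vertices. On an arbitrary connected graph with maximum weighted degree $\Delta$ and spectral gap $\lambda$, we show that the expected isoperimetric ratio is $O(\sqrt{\Delta\lambda\log n})$. There are weighted graphs on which no seed does better.

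**Key words.** Isoperimetric Partitioning, Planar Separators, Cheeger Inequality, Effective Resistance, Image Segmentation.

**AMS subject classifications.** 05C50, 05C10, 68W25, 94A08

## 1. Introduction

This article concerns the problem of splitting an edge-weighted graph $G=(V,E,w)$ into two parts so that the weight of the cut is small compared with the size of the smaller part. The best ratio is the **isoperimetric number** $h_G$.

The standard approach thresholds a Fiedler vector, i.e. an eigenvector of the smallest positive Laplacian eigenvalue. Two theorems support it. Cheeger's inequality bounds the resulting ratio on every graph [4]. Spielman and Teng [18] proved that the ratio is $O(1/\sqrt n)$ on bounded-degree planar graphs. Spectral cuts may however be unbalanced, and forcing balance can ruin them [11]. In [18], the planar separator bound [13, 7] is recovered by cutting repeatedly.

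Grady and Schwartz [9, 10] replaced the eigenvector by the solution of one linear system with a seed constraint. Grady [8] then solved this system on a maximum spanning tree (MST). Danda, Challa, Daya Sagar and Najman [6] analysed that reduction through the union of maximum spanning trees (UMST). They also showed that the unseeded relaxation is degenerate, so that the algorithm owes all of its content to the seed. They noted that a seed must either be supplied or be found by trying every vertex, and they asked whether bounds on the resulting partitions can be proved.

This leaves three questions. (i) Does the algorithm find good cuts on image graphs? (ii) How does it compare with the spectral method in general? (iii) How should the seed be chosen? We know of no earlier analogue, for this algorithm, of either spectral theorem.

Section 2 fixes the notation. Section 3 contains the main result: on bounded-degree planar graphs, a random seed and one linear system give a *balanced* cut of weight $O(\sqrt n)$. Combinatorial algorithms for such cuts are classical [13, 7]. What is new is that this heuristic finds them in one solve, which the Fiedler vector cannot always do. Section 4 gives the sharp Cheeger inequality for the algorithm on general graphs. Section 5 shows by examples that the guarantee is lost with the Fiedler vector, with a seed of maximum degree, or with a MST. Section 6 lists open problems.

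**Remark:** The proofs are collected in the appendices.

## 2. The Seeded Isoperimetric Algorithm

Throughout, $G$ is connected, has $n\ge2$ vertices and has positive weights. Let $|\partial S|$ be the total weight of the edges leaving $S\subset V$, and put

$$\phi(S)=\frac{|\partial S|}{\min\{|S|,|\bar S|\}},\qquad h_G=\min_{\emptyset\ne S\ne V}\phi(S).$$

Let $L$ be the Laplacian, $\lambda$ its smallest positive eigenvalue, and $\Delta=\max_v L_{vv}$. Recall that $\lambda\le 2h_G$. The pseudo-inverse $\Gamma=L^+$ is symmetric and has zero row sums. The effective resistance is $R(a,b)=\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}$. Indicator vectors are written $\mathbf 1_S$ and $\mathbf 1_g$.

Given a seed $g$, the algorithm sets $x_g=0$ and solves

$$L_{(-g,-g)}\,x_{-g}=\mathbf 1, \tag{1}$$

where the row and column of $g$ are deleted. This is equation (10) of [6]. A *threshold set* of $g$ is a nonempty proper subset of the form $\{x\le\tau\}$ or $\{x>\tau\}$. Let $\Phi_g$ be the least ratio of a threshold set. The solution of (1) is

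$$x=n\,(\Gamma_{gg}\mathbf 1-\Gamma\mathbf 1_g),$$

so $x$ and $\Gamma\mathbf 1_g$ have the same threshold sets.

The *median* of a vector with $n$ entries is its $\lceil n/2\rceil$-th largest entry. Write $f_\pm=\max\{\pm f,0\}$ and $Q(y)=y^tLy/y^ty$. We use the standard rounding step of Cheeger's inequality.

**Lemma 2.1** (see [4]). *Let $y\ge0$ be a nonzero vector supported on at most $n/2$ vertices. Then $\phi(\{y>\tau\})\le\sqrt{2\Delta Q(y)}$ for some $0\le\tau<\max y$.*

We also use the following inequality, which is checked edge by edge. For any vector $f$, real $\mu$ and $\tau>0$,

$$y=\min\{(f-\mu)_\pm,\tau\}\quad\Longrightarrow\quad y^tLy\le\pm\, y^tLf. \tag{2}$$

## 3. Balanced Separators in Planar Graphs

Call $G$ a *$D$-planar network* if it is connected and planar, each vertex has at most $D$ neighbours, and all weights lie in $(0,1]$. No lower bound on the weights is assumed.

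**Theorem 3.1.** *For every $D$ there is a constant $C_D$ with the following property. Let $G$ be a $D$-planar network and let $1\le s\le n/2$ be an integer. For all but at most $C_Ds$ seeds, there is a threshold set $S$ with*

$$s\le |S|\le n/2\qquad\text{and}\qquad \phi(S)\le \frac{C_D}{\sqrt s}.$$

**Corollary 3.2.** *Let $G$ be a $D$-planar network and let $g$ be a uniformly random seed.*

1. *$\mathbb E\,\Phi_g=O_D(1/\sqrt n)$.*
2. *Let $0<\eta<1$ and $n\ge 2C_D/\eta$. With probability at least $1-\eta$, some threshold set has at least $\eta n/(2C_D)$ vertices on each side and satisfies $|\partial S|=O_D(\sqrt{n/\eta})$.*

The first statement is the analogue of the Spielman–Teng theorem. The second has no spectral analogue (proposition 5.1). The square grid shows that the orders in $n$ are optimal, and the star shows that a degree bound is needed. The constants do not depend on the weights, so they are uniform over the exponentiated graphs $G^{(p)}$ of [6].

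### 3.1. Resistance Metrics Are Not Star Metrics

A seed $g$ can fail only if $\Gamma\mathbf 1_g$ is almost constant on almost all of $V$. If many seeds fail, then many of them have mutual resistances that look like those between the leaves of a star. The next theorem excludes this.

**Theorem 3.3.** *Let $k=10^7(2D)^{10}$ and $\delta=k^{-3}(10^5k)^{-2k}$. In a $D$-planar network there is no set $A$ of $k+1$ vertices, with real numbers $(r_a)_{a\in A}$, such that*

$$|R(a,b)-r_a-r_b|\le2\delta\qquad\text{for all distinct }a,b\in A.$$

The error is additive, although the resistances may be arbitrarily large. Jonasson and Schramm [12] proved that large vertex sets in bounded-degree planar graphs contain many pairs at large resistance. Such lower bounds do not exclude a star with long arms.

Our proof is modelled on van der Holst's proof [20] of Colin de Verdière's bound on eigenvalue multiplicity in planar graphs [5], where a disconnected nodal set leads to a $K_{3,3}$ minor. That argument needs exact null vectors. To tolerate errors, we obtain the disconnected set from the Hanani–Tutte theorem, control currents with random spanning trees, and build the minor from random paths of low congestion. The last idea is used for eigenvalue bounds by Biswal, Lee and Rao [3].

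## 4. A Sharp Cheeger Inequality

Without planarity, the algorithm is within a factor $O(\sqrt{\log n})$ of the Cheeger bound.

**Theorem 4.1.** *Let $G$ be any connected weighted graph with $n\ge8$, and let $g$ be a uniformly random seed. For every $t>0$,*

$$\Pr\left[\Phi_g\ge t\sqrt{\Delta\lambda\ln n}\right]\le \frac{11}{t^2}.$$

*Moreover, $\mathbb E\,\Phi_g\le7\sqrt{\Delta\lambda\ln n}\le10\sqrt{\Delta h_G\ln n}$.*

The seed need not lie in the optimal set, however small that set is. The bound of the same shape for personalized PageRank [2] needs a seed inside the target set and a parameter matched to its ratio.

Both halves of our proof have precedents. Lovász and Kannan [14] bound mixing times through level sets of hitting times, and Alev et al. [1] threshold two-point potentials in a similar way. Lovász and Winkler [15] relate mixing from an average vertex to other mixing times. A constant-probability form of theorem 4.1 can be assembled from such results. We give a short direct proof of the tail bound.

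The logarithm remains even if all seeds are tried.

**Theorem 4.2.** *There are absolute constants $c,C>0$ and infinitely many $m$ such that, for every integer $1\le\ell\le m$, some weighted graph on $n=\Theta(m\ell)$ vertices satisfies*

$$\Delta\le C,\qquad h_G\le\frac{C}{\ell^2\ln n},\qquad \Phi_g\ge\frac c\ell\quad\text{for every seed }g.$$

*In particular, $\min_g\Phi_g=\Omega(\sqrt{\Delta h_G\ln n})$ on these graphs.*

## 5. Comparison with Other Choices

The following examples are all bounded-degree planar networks, so corollary 3.2 applies to each of them. The first is in the spirit of Guattery and Miller [11].

**Proposition 5.1.** *There are arbitrarily large graphs of each of the following kinds.*

1. *Unweighted trees of maximum degree three on which, for fixed $\eta>0$ and large $n$, every threshold of every Fiedler vector with at least $\eta n$ vertices on each side cuts at least $\eta n/4$ edges.*
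2. *Unweighted trees of maximum degree four with $h_G=O(1/n)$, whose unique vertex $g$ of maximum degree has $\Phi_g\ge1$.*
3. *4-adjacency graphs with weights in $\{1/2,1\}$, with $h_G=O(1/n)$ and a unique MST, such that for at least half of the seeds, every threshold of the solution of (1) on the MST has ratio at least $1/2$ in $G$.*

Thus the maximum-degree rule for the seed suggested in [9] has no comparable guarantee. In the third example the UMST equals the MST, so neither reduction preserves the guarantee in the worst case.

## 6. Conclusions and Perspectives

A random seed turns the isoperimetric heuristic into an algorithm with guarantees. On general graphs it loses a factor of order $\sqrt{\log n}$ against the Cheeger bound in the worst case. On bounded-degree planar graphs it attains the Spielman–Teng order and also gives a balanced cut.

We mention three directions. (1) Our $C_D$ is exponential in a power of $D$ and has no practical meaning. What is its true size? (2) Does theorem 3.1 hold for bounded-degree graphs excluding a fixed minor? (3) Does the best seed satisfy $\Phi_g=O(\sqrt{\Delta\lambda})$ on every planar graph?

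## Appendix A. Proof of theorem 3.3

Suppose that $A$ and $(r_a)$ exist. Distinct vertices have $R(a,b)\ge1/D$, so at most one $a$ has $r_a<1/(3D)$. After discarding one vertex, $|A|=k$ and $r_a\ge1/(3D)$ on $A$. Call the elements of $A$ *terminals*. Write $R(a,b)=r_a+r_b-2\epsilon_{ab}$ for $a\ne b$, so that $|\epsilon_{ab}|\le\delta$.

A *charge* is a vector $\alpha$ supported on $A$ with sum zero. Its *potential* is

$$F_\alpha(v)=\tfrac12\sum_{b\in A}\big(r_b-R(v,b)\big)\alpha_b .$$

This differs from $\Gamma\alpha$ by a constant, so $LF_\alpha=\alpha$. At a terminal,

$$F_\alpha(a)=r_a\alpha_a+\sum_{b\ne a}\epsilon_{ab}\alpha_b. \tag{3}$$

If $\|\alpha\|_\infty\le1$, the last sum is at most $\delta k$ in absolute value. Hence

$$\pm\alpha_a\ge\tfrac13\ \Rightarrow\ \pm F_\alpha(a)\ge\tfrac1{10D},\qquad\qquad \pm F_\alpha(a)>\delta k\ \Rightarrow\ \pm\alpha_a>0. \tag{4}$$

The *current* of $\alpha$ on an edge $uv$ is $w_{uv}|F_\alpha(u)-F_\alpha(v)|$.

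### Step 1: charges with small currents

**Lemma A.1.** *There are a partition of $A$ into nonempty sets $A_1,\dots,A_5$ and, for each pair $\{i,j\}$, a charge $\alpha^{ij}$ such that:*

- *$|A_i\cup A_j|\ge k/3$ and $\|\alpha^{ij}\|_\infty\le1$;*
- *$\alpha^{ij}\ge1/3$ on $A_i\cup A_j$, and $\alpha^{ij}\le-1/3$ on the other terminals;*
- *every current of $\alpha^{ij}$ is at most $16\sqrt k$.*

*Proof.* Let $T$ be a random spanning tree, chosen with probability proportional to the product of its weights. By Kirchhoff's theorem [17, Chapter 4], the electrical flow with divergence $\alpha$ is the expectation of the unique flow in $T$ with divergence $\alpha$. Order $A$ by a depth-first preorder of $T$. On each edge, the flow in $T$ is zero or $\pm\alpha(I)$ for an interval $I$ of this order.

Assign the terminals to five classes independently and uniformly, and put

$$X_i(T)=\max_I\big||I\cap A_i|-|I|/5\big|.$$

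Fix $T$. An interval is a difference of two prefixes, so Doob's $L^2$ maximal inequality gives $\mathbb EX_i(T)\le4\sqrt{4k/25}$. We can therefore fix a partition with $\mathbb E_T\sum_iX_i(T)\le8\sqrt k$.

Taking $I=A$ and using $8\sqrt k\le k/15$ shows that every class is nonempty and that $\kappa_{ij}=|A_i\cup A_j|/k$ lies in $[1/3,7/15]$. Set $\alpha^{ij}=\mathbf 1_{A_i\cup A_j}-\kappa_{ij}\mathbf 1_A$. Then

$$\alpha^{ij}(I)=\Big(|I\cap(A_i\cup A_j)|-\tfrac25|I|\Big)-\tfrac{|I|}k\Big(|A_i\cup A_j|-\tfrac25k\Big).$$

Hence $|\alpha^{ij}(I)|\le2(X_i+X_j)$. Averaging over $T$ bounds the currents. ∎

### Step 2: a disconnected positive set

**Lemma A.2.** *There are a charge $\alpha$ and terminals $b_1,b_2,b_3$ such that:*

- *$\|\alpha\|_\infty\le1$, and every current of $\alpha$ is at most $16\sqrt k$;*
- *$\alpha\ge1/3$ on at least $k/3$ terminals, including $b_1$ and $b_2$, while $\alpha_{b_3}\le-1/3$;*
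- *$b_1$ and $b_2$ lie in different components of $\{F_\alpha>0\}$.*

*Proof.* Pick $a_i\in A_i$. For disjoint pairs $\{i,j\}$, $\{l,m\}$ and $0\le s\le1$, consider the charge $(1-s)\alpha^{ij}-s\alpha^{lm}$, with potential $F_s$. It has the first two properties for $(b_1,b_2,b_3)=(a_i,a_j,a_l)$. By (4), $F_s$ is positive at $a_i,a_j$ and negative at $a_l,a_m$.

Suppose that the third property always fails. Then $a_i$ and $a_j$ are always joined in $\{F_s>0\}$. Exchanging the two pairs and replacing $s$ by $1-s$ shows that $a_l$ and $a_m$ are always joined in $\{F_s<0\}$. For each pair $\{i,j\}$, fix a path $P^{ij}$ from $a_i$ to $a_j$ in $\{F_{\alpha^{ij}}>0\}$. It avoids the other three chosen terminals.

Embed $G$ in the plane. For two curves, each avoiding the ends of the other, let $P\cdot P'$ be the parity of their number of crossings after a small generic perturbation with fixed ends. Define

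$$\pi(s)=P\cdot P^{lm},\qquad P\text{ any path from }a_i\text{ to }a_j\text{ in }\{F_s>0\}.$$

This does not depend on $P$. Indeed, two choices form a closed curve which is disjoint from a path joining $a_l$ to $a_m$ in $\{F_s<0\}$. Two closed plane curves cross evenly, so this closed curve crosses $P^{lm}$ evenly.

A path that is admissible for $s$ is admissible for nearby values, so $\pi$ is locally constant. Also $\pi(1)=0$, since $P^{lm}\subset\{F_1<0\}$. Therefore $P^{ij}\cdot P^{lm}=\pi(0)=0$.

After perturbation, the ten paths thus draw $K_5$ so that every two independent edges cross an even number of times. The Hanani–Tutte theorem [19] says that a graph with such a drawing is planar, a contradiction. ∎

From now on $\alpha$ is this charge and $F=F_\alpha$.

### Step 3: two levels with the same components

A *component at level $t$* is a component of $\{F>t\}$ or of $\{F<-t\}$.

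**Lemma A.3.** *There are $t\ge\delta k^2$ and $t'=10^5kt\le1/k$ such that no terminal has $t<|F|\le t'$, and each component at level $t$ contains exactly one component at level $t'$.*

*Proof.* Consider the levels $t_\nu=\delta k^2(10^5k)^\nu$ for $0\le\nu\le2k$. All are at most $1/k$. Every component at one of these levels contains a terminal, because the net flow through its boundary is nonzero.

At each level, the components partition a subset of $A$ into blocks. As the level rises, blocks can only split or lose terminals. Consider the number of blocks plus twice the number of terminals in no block. It lies in $\{1,\dots,2k\}$, and it increases strictly whenever the family of blocks changes. Hence two consecutive levels have the same blocks. ∎

Interpolate $F$ linearly along the edges. Subdivide each edge at the interior points where $F$ crosses $\pm t$ or $\pm t'$, and split its resistance proportionally. The resulting planar network $G'$, with weights $w'$ and Laplacian $L'$, satisfies $L'F=\alpha$. Resistances between original vertices are unchanged, and lemma A.3 still holds. No edge of $G'$ has its ends strictly on opposite sides of one of the four levels.

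The *energy* of a flow $\vartheta$ on $G'$ is $\sum\vartheta_e^2/w'_e$. For a zero-sum vector $\xi$, put $\|\xi\|_*^2=\xi^t(L')^+\xi$. This is the energy of the electrical flow with divergence $\xi$.

### Step 4: the components have almost the same boundary

A *lake* is a nonempty union $W$ of components at level $t$ in $G'$, all of the same sign. By (4), $\alpha$ has that sign at every terminal of $W$. Define

$$q_W=\sum_{a\in W}|\alpha_a|,\qquad f_W=\frac{(|F|-t)\mathbf 1_W}{q_W},\qquad\gamma_W=\frac{|\alpha|\mathbf 1_W}{q_W}.$$

Every outside neighbour of $W$ has $|F|=t$. Hence $L'f_W=\gamma_W-\sigma_W$, where $\sigma_W$ is a probability measure on these neighbours. It records where the current crosses the boundary of $W$.

**Lemma A.4.** *If $W$ and $U$ are disjoint lakes with $q_W,q_U\ge1/3$, then $\|\sigma_W-\sigma_U\|_*^2\le24t$.*

*Proof.* Put $f=f_W-f_U$, $\gamma=\gamma_W-\gamma_U$ and $\xi=\sigma_W-\sigma_U=\gamma-L'f$. Since $f$ vanishes on the support of $\xi$, we have $f^tL'f=\gamma^tf$. As $\gamma$ is a charge,

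$$\|\xi\|_*^2=\gamma^tF_\gamma-2\gamma^tf+f^tL'f=\gamma^tF_\gamma-\gamma^tf.$$

Let $\chi=\operatorname{sign}(F)\,(\mathbf 1_W/q_W-\mathbf 1_U/q_U)$. Then $|\chi|\le3$ and $\gamma=\chi\alpha$, and

$$\gamma^tf=\sum_{a\in A}\chi_a^2\alpha_aF(a)-t\Big(\frac1{q_W}+\frac1{q_U}\Big).$$

Apply (3) to both $F_\gamma$ and $F$. The terms containing $r_a$ cancel, and we obtain

$$\|\xi\|_*^2=\sum_{a\ne b}\epsilon_{ab}\alpha_a\alpha_b(\chi_a\chi_b-\chi_a^2)+t\Big(\frac1{q_W}+\frac1{q_U}\Big)\le18\delta k^2+6t\le24t.\qquad∎$$

Let $W_+=\{F>t\}$ and $W_-=\{F<-t\}$, and write $\sigma=\sigma_{W_+}$. By (4), $q_{W_+}\ge k/9$. For $i=1,2,3$, let $W_i$ and $K_i\subset W_i$ be the components of $b_i$ at levels $t$ and $t'$. The three sets $W_i$ are disjoint, and $q_{W_i}\ge1/3$.

Apply lemma A.4 to $W_+$ and $W_3$ directly. For $W_1$ and $W_2$, use the triangle inequality through $\sigma_{W_-}$. This gives

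$$\|\sigma-\sigma_{W_i}\|_*^2\le96t\qquad(i=1,2,3). \tag{5}$$

Let $\varphi=\min\{\max\{|F|,t\},t'\}$. Along an edge meeting a lake $W$, the increment of $\varphi$ is either zero or that of $|F|$. All terminals of $W$ have $|F|>t'$. Hence

$$\sum_{uv\text{ meeting }W}w'_{uv}\big(\varphi(u)-\varphi(v)\big)^2=\big((\varphi-t)\mathbf 1_W\big)^tL'(q_Wf_W)=(t'-t)\,q_W. \tag{6}$$

In particular, $\varphi^tL'\varphi\le k(t'-t)$.

### Step 5: a $K_{3,3}$ minor

Consider an acyclic flow whose divergence is a difference of two probability measures. By path decomposition, it is the mean of a random directed path, possibly of length zero, whose ends have these two laws. We apply this to two flows for each $i$.

- The *first flow* is the electrical flow from $\sigma$ to $\sigma_{W_i}$. By (5), its energy is at most $96t$.
- The *second flow* has value $w'_{uv}|\varphi(u)-\varphi(v)|/q_{W_i}$ on the edges meeting $W_i$, and is directed towards larger $\varphi$. It starts from $\sigma_{W_i}$, is conserved where $t<|F|<t'$, and ends at vertices of $W_i$ with $|F|=t'$. By (6), its energy is at most $3t'$.

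An end vertex of the second flow is not a terminal and has a neighbour with smaller $|F|$. As $F$ is harmonic there, it also has a neighbour with $|F|>t'$. By lemma A.3, that neighbour lies in $K_i$.

Build a random *tripod* as follows. Choose an edge $e_0=uv$ of $G$ with $F(u)>t\ge F(v)$, with probability equal to its current divided by $q_{W_+}$. The point of $e_0$ at which $F=t$ has law $\sigma$. From this point, for each $i$, follow a path of the first flow and then a path of the second, each sampled conditionally on its starting point. The union of the six paths is connected and has a neighbour in each $K_i$.

Take three independent tripods. There are two bad events.

*A tripod meets $K_1\cup K_2\cup K_3$.* Second paths stay in $\{|F|\le t'\}$. A first path starts where $\varphi=t$, so it can meet some $K_j$ only if the variation of $\varphi$ along it is at least $t'-t$. By Cauchy–Schwarz, the expected variation is at most $\sqrt{96t\cdot k(t'-t)}$. By Markov's inequality, the probability is at most

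$$\sqrt{96kt/(t'-t)}<1/32.$$

There are nine first paths, so this event has probability less than $9/32$.

*Two tripods meet.* Say that a tripod *marks* $e_0$ and every edge of $G$ that one of its six paths traverses from end to end. Let $p(e)$ be the probability that $e$ is marked.

The law of $e_0$ has atoms at most $16\sqrt k/(k/9)=144/\sqrt k$. Its $\ell_2$ norm is therefore at most $12k^{-1/4}$. If a path traverses $e$ with probability $\rho$, its flow is at least $\rho$ on every piece of $e$. That flow then has energy at least $\rho^2/w_e\ge\rho^2$ on $e$. Consequently

$$\|p\|_2\le12k^{-1/4}+3\sqrt{96t}+3\sqrt{3t'}\le13k^{-1/4}.$$

A path covers an edge of $G$ partially only at its beginning or its end. Hence each vertex of a tripod lies on an edge within distance two of a marked edge, in the line graph of $G$. If two tripods meet, they therefore mark edges at distance at most five. A ball of radius five in the line graph has at most $(2D)^5$ elements. By independence and $2p(e)p(e')\le p(e)^2+p(e')^2$, this event has probability at most

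$$3(2D)^5\|p\|_2^2\le507(2D)^5/\sqrt k<1/5.$$

With positive probability neither event occurs. The three tripods and $K_1,K_2,K_3$ are then six disjoint connected sets, and each tripod is adjacent to each $K_i$. This is a $K_{3,3}$ minor of the planar graph $G'$, a contradiction. ∎

## Appendix B. Proof of theorem 3.1 and corollary 3.2

Take $k$ and $\delta$ from theorem 3.3. For a seed $g$, let $I_g$ be the closed interval between the $s$-th smallest and the $s$-th largest entry of $\Gamma\mathbf 1_g$. Let $B$ be the set of seeds for which $I_g$ has length at most $\delta$.

We claim that $|B|\le4ks$. Join distinct $a,b\in B$ when $\Gamma_{ab}\notin I_a$ or $\Gamma_{ab}\notin I_b$. At most $2s-2$ entries of $\Gamma\mathbf 1_a$ lie outside $I_a$, so this auxiliary graph has average degree at most $4s-4$. If $|B|>4ks$, Turán's theorem gives an independent set $A$ of size $k+1$.

For distinct $a,b\in A$ we have $\Gamma_{ab}\in I_a\cap I_b$. Pairwise intersecting intervals have a common point $\theta$, and so $|\Gamma_{ab}-\theta|\le\delta$. With $r_a=\Gamma_{aa}-\theta$ we get

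$$|R(a,b)-r_a-r_b|=2|\Gamma_{ab}-\theta|\le2\delta.$$

This contradicts theorem 3.3 and proves the claim.

Now let $g\notin B$. Put $u=\Gamma\mathbf 1_g$, and let $\mu\in I_g$ be its median. For one choice of sign, $y=\min\{(u-\mu)_\pm,\delta/2\}$ has at least $s$ entries equal to $\delta/2$. Its support has at most $n/2$ vertices. Since $Lu=\mathbf 1_g-\mathbf 1/n$, inequality (2) gives $y^tLy\le\delta/2$. Thus $Q(y)\le2/(s\delta)$.

Lemma 2.1 now yields a threshold set with $s\le|S|\le n/2$ and $\phi(S)\le2\sqrt{D/(s\delta)}$. Theorem 3.1 follows with $C_D=\max\{4k,2\sqrt{D/\delta}\}$.

For the second statement of the corollary, take $s=\lfloor\eta n/C_D\rfloor$ and use $|\partial S|\le n\phi(S)/2$. For the first, we show that the $j$-th largest of the numbers $\Phi_g$ is $O_D(j^{-1/2})$. If $j>C_D$, take $s=\lceil j/C_D\rceil-1$. Otherwise use $\Phi_g\le D$. Averaging over $j$ completes the proof. ∎

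## Appendix C. Proof of theorem 4.1

Put $H_g=-n\min_v\Gamma_{gv}>0$.

**Lemma C.1.** *Every seed satisfies $\Phi_g^2\le2\mathrm e\,\Delta\ln n/H_g$.*

*Proof.* For $r>1$ and $a,b\ge0$, Cauchy–Schwarz gives the Stroock–Varopoulos inequality

$$(a^{r/2}-b^{r/2})^2\le c_r(a-b)(a^{r-1}-b^{r-1}),\qquad c_r=\frac{r^2}{4(r-1)}.$$

Let $y=(f-\mu)_+$ be nonzero. Summing over the edges gives $(y^{r/2})^tLy^{r/2}\le c_r(y^{r-1})^tLf$. By Hölder's inequality,

$$Q(y^{r/2})\,\|y\|_r\le c_r\|(Lf)_+\|_r. \tag{7}$$

Let $q=\ln n\ge2$ and $p=q/(q-1)$, so that $c_p=c_q\le q/2$. Let $z=n\Gamma\mathbf 1_g$, with median $\mu$, and put $u=(z-\mu)_+$ and $v=(z-\mu)_-$. Let $\rho$ be the smaller of $Q(u^{p/2})$ and $Q(v^{q/2})$, omitting a zero vector. Since $Lz=n\mathbf 1_g-\mathbf 1$, inequality (7) applied to $z$ and $-z$ gives

$$\rho\|u\|_p\le qn/2,\qquad\rho\|v\|_q\le qn^{1/q}/2.$$

As $z$ has mean zero, $-\mu\le\|u\|_1/n$. Hence

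$$H_g=\|v\|_\infty-\mu\le\|v\|_q+n^{1/q-1}\|u\|_p\le\frac{qn^{1/q}}\rho=\frac{\mathrm e\ln n}\rho.$$

Lemma 2.1 gives $\Phi_g^2\le2\Delta\rho$. ∎

**Lemma C.2.** *For every $M>0$, the fraction of seeds with $H_g\le M$ is at most $2\lambda M$.*

*Proof.* Let $B$ be the set of these seeds, and assume that $\beta=|B|/n>0$. Put $f=\Gamma\mathbf 1_B$. Since $\Gamma_{gv}\ge-M/n$ for $g\in B$, we have $f\ge-\beta M$ everywhere. For $g\in B$ we also have

$$f(g)=-\sum_{v\notin B}\Gamma_{gv}\le(1-\beta)M.$$

Let $L\psi=\lambda\psi$ with $\max\psi=1$. For $g\in B$,

$$\psi(g)=\lambda\sum_v(\Gamma_{gv}+M/n)\,\psi(v)\le\lambda M.$$

Outside $B$, the function $\psi+(\lambda/\beta)f$ has Laplacian $\lambda\psi-\lambda\le0$. It therefore attains its maximum on $B$, where it is at most $\lambda M/\beta$. Its maximum is also at least $1-\lambda M$. Thus $1\le\lambda M(1+1/\beta)\le2\lambda M/\beta$. ∎

Together, the lemmas bound the probability in theorem 4.1 by $4\mathrm e/t^2$. The expectation bounds follow from $\int_0^\infty\min\{1,4\mathrm e/t^2\}\,dt=4\sqrt{\mathrm e}<7$ and $\lambda\le2h_G$. ∎

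## Appendix D. Proof of theorem 4.2

All constants below are absolute, and $m$ is large. Let $Y$ be a $d$-regular vertex-transitive graph on $m$ vertices, with $d$ fixed and $h_Y$ bounded below [16]. Replace every edge by a path of $\ell$ unit edges, called a *link*. This gives a graph $X$ on $N=\Theta(m\ell)$ vertices.

We have $h_X=\Omega(1/\ell)$. Indeed, the side of a cut with $b$ edges that contains at most half of $V(Y)$ contains $O(b)$ vertices of $Y$, and so meets $O(b)$ links.

Let $G$ consist of two copies of $X$, with an edge of weight $\varepsilon/N$ between every two vertices in different copies. Then $h_G\le\varepsilon$ and $\Delta=d+\varepsilon$. By symmetry it suffices to treat seeds $g$ in the first copy. Put

$$p_g=\varepsilon(L_X+\varepsilon I)^{-1}\mathbf 1_g,\qquad z_g=(2Np_g-\mathbf 1)/\varepsilon.$$

Here $p_g$ is a probability vector, and

$$L_Xz_g=2N(\mathbf 1_g-p_g). \tag{8}$$

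Extended by zero on the second copy, $z_g$ satisfies $Lz_g=2N\mathbf 1_g-\mathbf 1$. It therefore has the same threshold sets as the solution of (1). Let $\mu_g$ be the median of $z_g$ on $X$. We tune $\varepsilon$ so that the value zero of the second copy falls among the typical values of the first.

**Choice of $\varepsilon$.** As $\varepsilon\to0$, $p_g$ tends to the uniform vector, so $\mu_g>0$.

Next take $\varepsilon=C_0/(\ell^2\ln m)$. Let $a$ be an end of a link containing $g$. Extend $\varphi=\operatorname{dist}_Y(a,\cdot)$ along each link using the profile $(1-\cos(\pi i/\ell))/2$, $0\le i\le\ell$. Then $\|L_X\varphi\|_\infty=O(\ell^{-2})$, and so

$$p_g^t\varphi=\varphi(g)-\varepsilon^{-1}p_g^tL_X\varphi\le1+O(\ln m/C_0).$$

All but $o(N)$ vertices have $\varphi\ge\frac12\log_dm$. If $\mu_g\ge0$, half of the vertices have $p_g\ge1/(2N)$, and then $p_g^t\varphi=\Omega(\ln m)$. For a large constant $C_0$ this is impossible.

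By continuity, we can fix $\varepsilon\le C_0/(\ell^2\ln m)$ with $\max_g\mu_g=0$. Note that $\varepsilon\ell^2=o(1)$.

**All medians are $O(\ell^2)$.** Suppose that $N/10$ vertices have $\pm(z_g-\mu_g)\ge\tau>0$. By (2) and (8), the vector $\min\{(z_g-\mu_g)_\pm,\tau\}$ has Rayleigh quotient at most $20/\tau$ in $X$. Lemma 2.1 then forces $\tau=O(\ell^2)$. Hence $z_g=\mu_g+O(\ell^2)$ on at least $4N/5$ vertices.

By transitivity, all seeds in $V(Y)$ have the same median $\mu$. Let $g$ be interior to a link with ends $a,b$. For $v$ outside the interior of this link, $p_v$ is annihilated by $L_X+\varepsilon I$ on that interior, and $p_g(v)=p_v(g)$. Thus

$$p_g(v)=\kappa p_a(v)+\kappa'p_b(v),$$

with $\kappa,\kappa'\ge0$ independent of $v$. Comparison with a parabola gives $0\le1-\kappa-\kappa'\le\varepsilon\ell^2$. So $z_g=\kappa z_a+\kappa'z_b+O(\ell^2)$ off the link, and $z_g=(\kappa+\kappa')\mu+O(\ell^2)$ on more than half of $X$. The same estimate then holds for $\mu_g$. Since $\kappa+\kappa'\ge1/2$ and $\max_g\mu_g=0$, all medians are $O(\ell^2)$ in absolute value.

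**A constant fraction of $X$ has $z_g>0$.** If $v\ne g$ and $z_g(v)\ge\mu_g$, then (8) gives

$$\sum_{v'\sim v}\big(z_g(v')-z_g(v)\big)=1+\varepsilon z_g(v)\ge\tfrac12,$$

where the sum is over neighbours in $X$. From such a vertex, move repeatedly to a highest neighbour until $g$ is reached. Every step gains at least $1/(2d)$. At an interior vertex of a link, the next gain exceeds the previous one by at least $1/2$. Crossing a whole link therefore gains at least $\ell^2/(4d)$. Hence $z_g>0$ after $C_1\ell$ steps, for some constant $C_1$.

It follows that at least $N/2-O(\ell)$ vertices have $\ell$ vertices of $\{z_g>0\}$ within distance $(C_1+1)\ell$. Balls of this radius have $O(\ell)$ vertices. Double counting gives $|\{z_g>0\}|\ge c_1N$ for a constant $c_1>0$.

**The threshold sets.** If $\tau\ge0$, then $\{z_g>\tau\}$ lies in the first copy and has at most $N/2$ vertices, because $\mu_g\le0$. If $\tau<0$, then $\{z_g\le\tau\}$ lies in the first copy and has at most $(1-c_1)N$ vertices. In both cases the ratio is at least $c_1h_X=\Omega(1/\ell)$. Finally, $\ln n=\Theta(\ln m)$ because $\ell\le m$. ∎

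## Appendix E. Proof of proposition 5.1

1\. Attach a path of length $\lfloor N^{2/3}\rfloor$ to the root of a complete binary tree on $N$ vertices. A test function that is linear on the path and zero on the tree gives $\lambda=O(N^{-4/3})$.

A nonzero vector vanishing on the root and the path has Rayleigh quotient at least $1/(N\log_2N)$, by Cauchy–Schwarz along the paths to the root. For large $N$, a Fiedler vector must therefore equal its image under every automorphism of the binary tree. So it is constant on each level of the tree.

If a threshold leaves $\eta n$ vertices on each side, then each side contains a level with at least $\eta n/4$ vertices. Between these two levels, some two consecutive levels are separated. This cuts at least $\eta n/4$ edges.

2\. Join $g$ to the roots of four equal complete binary trees, so that $h_G\le4/(n-1)$. The threshold sets of $g$ are the balls around $g$ and their complements. A proper ball of radius $r$ has $4\cdot2^r-3$ vertices and $4\cdot2^r$ boundary edges.

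3\. Take the $2\times m$ grid with $m$ even. Give weight $1$ to the horizontal edges and the last vertical edge, and weight $1/2$ to the other vertical edges. Then $h_G\le2/m$. The unique MST is a path $1,\dots,2m$ whose first $m$ vertices form the top row.

For a seed $g\le m/2$, the solution on this path increases away from $g$, and

$$x_1=\sum_{j<g}j<\sum_{j=g}^{m-1}(2m-j)=x_m.$$

Every set $\{x\le\tau\}$ is thus contained in the top row or contains it. So one side of the cut lies within a single row, and the vertical edge at each of its vertices is cut. The ratio is at least $1/2$. The last $m/2$ seeds of the path are symmetric. ∎
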